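\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Gsb}{\Gamma_{\mathrm{sb}}}
\newcommand{\Gbar}{\overline{\Gamma}}
\newcommand{\Als}{\widehat{A}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Beyond Least Squares:\\ The Minimax Rate Under the Martingale Small-Ball Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
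\maketitle

\begin{abstract}
We determine the minimax rate of linear regression with dependent covariates that satisfy the block martingale small-ball condition of Simchowitz, Mania, Tu, Jordan and Recht. Their bound for ordinary least squares (OLS) from $T$ samples contains a term $\sqrt{L/T}$, where $L$ is a log-determinant measuring how much the covariates may grow. We show that OLS does pay this term, but that an explicit estimator pays only $L/T$. A lower bound shows that $L/T$ is optimal, even with i.i.d.\ Gaussian noise of known variance. Whenever the permitted growth is at least a fixed polynomial in the dimension, our bounds match up to universal constants, including in the block length, the small-ball probability and the confidence level. In particular, a single coefficient can then be estimated at the rate $T^{-1/2}$ if and only if $L=O(\sqrt T)$. At that threshold OLS can have error $T^{-1/4}$.
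\end{abstract}

\section{Introduction}

Many estimation problems in control and time-series analysis are linear regressions $Y_t=A_*X_t+\eta_t$ in which past noise feeds into future covariates. Simchowitz et al.~\cite{SMTJR} showed that such problems can be analyzed without mixing. They require two things. First, the covariates must have a fair chance of exciting any given direction in the near future, whatever the past. This is the \emph{block martingale small-ball} (BMSB) condition. Second, their Gram matrix must obey some upper bound. The gap between the lower and upper scales enters the error of OLS through a log-determinant $L$. Suppressing the other parameters, the guarantee for $A_*\in\R^{n\times d}$ is $\sqrt{(n+L)/T}$.

The upper bound enters their proof through a covering argument, and one might suspect that it is an artifact. Larger covariates ought to carry more information. Indeed, when the covariates are i.i.d.\ and independent of the noise, the small-ball method needs no upper bound at all~\cite{KM,Mendelson}. The lower bounds in~\cite{SMTJR} concern scalar and scaled orthogonal systems, and do not address this point. We therefore ask: \emph{under the martingale small-ball condition, what is the true statistical price of large covariates?}

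The answer is neither zero nor $\sqrt{L/T}$. We show in Section~\ref{sec:results} that the minimax rates are
\[
\sqrt{\frac{n+d}{T}}+\frac LT\quad\text{in operator norm},\qquad\qquad \frac1{\sqrt T}+\frac LT\quad\text{for one coefficient}.
\]
OLS, by contrast, can be off by $\sqrt{L/T}$ on a single coefficient. Thus the dependence on $L$ in~\cite{SMTJR} is sharp for least squares, and least squares is the wrong estimator for this model. If the upper bound on the covariates is dropped, no estimator has any finite guarantee.

\subsection{Related Work}

The closest work is \cite[Theorem 2.4]{SMTJR}, whose model we adopt. To our knowledge, neither a better dependence on $L$ nor a lower bound involving $L$ was known for this model. Sharper analyses of OLS use additional structure, such as mixing~\cite{ZTPM} or autonomous linear dynamics~\cite{SR,ZT}.

The logarithm of the largest eigenvalue of the design already appears in the consistency theorem of Lai and Wei~\cite{LW}, who showed that OLS needs it. Lattimore~\cite{Lattimore} and Khamaru et al.~\cite{KDLMW} give lower bounds for adaptive designs in which the standardized squared error of one coefficient is inflated by $d\log T$. No small-ball condition is imposed there. Our bad example for OLS is of the same family. Our upper bound shows that, under BMSB, a different estimator avoids the corresponding loss. Lin et al.~\cite{LYGKZ} avoid the factor $d$ by assuming that all but a few coordinates of the covariates are i.i.d. We allow every coordinate to be adaptive.

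The form of our estimator, OLS plus an adapted correction, and the greedy update of its weights are due to Deshpande et al.~\cite{DMST}; see also~\cite{DJM}. For non-commuting designs their analysis uses a lower bound on the conditional mean of $X_tX_t^\top/(\lambda+\|X_t\|^2)$, which deteriorates when the covariates are large. Khamaru et al.~\cite{KDLMW} add predictable preconditioners and prove asymptotic normality in fixed dimension, in general at a logarithmic cost in variance. What is new here is the choice of metric for the update and a finite-sample analysis under BMSB that loses only a constant in variance. We also use two standard devices, the determinant potential~\cite{APS,LW} and iterate averaging~\cite{PJ}.

Our minimax lower bound uses two covariates with a common explosive root. Such roots are known to make OLS inconsistent~\cite{PM,SR}. We add a feedback law under which they defeat every estimator.

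\section{Results}\label{sec:results}

We observe $(X_t,Y_t)\in\R^d\times\R^n$ for $1\le t\le T$, with $Y_t=A_*X_t+\eta_t$. For a filtration $(\F_t)_{t\ge0}$, the covariate $X_t$ is $\F_t$-measurable and the noise $\eta_t$ is $\F_{t+1}$-measurable. Write $G=\sum_{t\le T}X_tX_t^\top$, and let $\Als=(\sum_tY_tX_t^\top)G^\dagger$ be the OLS estimator.

Fix an integer $k\ge1$, numbers $\sigma>0$, $p\in(0,1]$, $\delta\in(0,1/2)$, and matrices $0\prec\Gsb\preceq\Gbar$. Let $\cC$ be the class of all such processes, with arbitrary $A_*$, that satisfy:
\begin{itemize}
\item[(a)] $\E[e^{\langle a,\eta_t\rangle}\mid\F_t]\le e^{\sigma^2\|a\|^2/2}$ for all $a\in\R^n$ and all $t$.
\item[(b)] The $(k,\Gsb,p)$-BMSB condition: for every $w\in\R^d$ and $0\le j\le T-k$,
\[
\frac1k\sum_{i=1}^k\Pr\Big[\,|\langle w,X_{j+i}\rangle|\ge\sqrt{w^\top\Gsb w}\;\Big|\;\F_j\Big]\ge p\quad\text{almost surely.}
\]
\item[(c)] $\Pr[G\not\preceq T\Gbar]\le\delta$.
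\end{itemize}
Set
\[
L=d\log(10/p)+\log\det(\Gbar\Gsb^{-1}),\qquad \Lambda=L+\log(1/\delta).
\]
In this notation, \cite[Theorem 2.4]{SMTJR} states that if $T\gtrsim k\Lambda/p^2$, then with probability at least $1-3\delta$,
\begin{equation}\label{eq:old}
\op{\Als-A_*}\lesssim\frac{\sigma}{p}\sqrt{\frac{n+\Lambda}{T\lambda_{\min}(\Gsb)}}.
\end{equation}

To treat the whole matrix and its individual coefficients together, we fix orthogonal projections $\Pi$ on $\R^n$ and $\Pi'$ on $\R^d$, of ranks $n_0,d_0\ge1$, and use the loss
\[
\err(A)=\op{\Pi(A-A_*)\Gsb^{1/2}\Pi'}.
\]
For identity projections, $\op{A-A_*}\le\err(A)/\sqrt{\lambda_{\min}(\Gsb)}$. For $n_0=d_0=1$, the loss is the error in one coefficient.

\textbf{Notation:} $c$ and $C$ denote positive universal constants that may change from line to line, and $\lesssim$, $\asymp$ hide such constants. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$.

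\subsection{Upper Bounds}

\begin{thm}\label{thm:upper}
Suppose $T\ge6400\,k\Lambda/p$. There is an estimator $\At$, computable in polynomial time from the data and $(k,p,\Gsb,\Lambda)$, such that for every process in $\cC$, with probability at least $1-4\delta$,
\[
\err(\At)\le C\sigma\left(\sqrt{\frac{n_0+d_0+\log(1/\delta)}{pT}}+\frac{\sqrt k\,L}{pT}\right).
\]
\end{thm}

The estimator does not depend on $\sigma$, $\Pi$ or $\Pi'$. The first term is the error of a fixed design with Gram matrix $pT\Gsb$. The block length and the size of the covariates appear only in the second term. Compared with~\eqref{eq:old}, the dependence on $p$ also improves, both in the error and in the required sample size. Two examples illustrate the bound.

\begin{enumerate}
\item \textbf{Polynomial growth.} Let $k,p,\delta,\sigma$ be constants, $\Gsb=I$ and $\Gbar=T^3I$, so that $L\asymp d\log T$. Each coefficient is estimated to within $O(T^{-1/2}+d\log T/T)$. This is the dimension-free parametric rate up to $d\asymp\sqrt T/\log T$, where~\eqref{eq:old} gives at best $T^{-1/4}$.

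\item \textbf{Systems under unknown feedback.} Let $x_{t+1}=Ax_t+Bu_t+\eta_t$ and $u_t=K_tx_t+v_t+\xi_t$, with $\eta_t,\xi_t$ independent standard Gaussian vectors. The gain $K_t$ and offset $v_t$ may be any functions of the history up to time $t-1$ and of the plant itself, subject to $\op{K_t}\le K$. Given that history, $X_t=(x_t,u_t)$ is Gaussian with covariance at least $(1+K)^{-2}I$. Hence (b) holds with $k=1$ and $p=3/10$. If $K=O(1)$ and $\E\|X_t\|^2\le T^{O(1)}$, Markov's inequality gives (c) with $L\lesssim d\log(T/\delta)$. Each entry of $(A,B)$ is then learned at the rate $\sqrt{\log(1/\delta)/T}+d\log(T/\delta)/T$, without knowing the controller or observing $\xi_t$.
\end{enumerate}

For Gaussian noise, the leading term can be given an exact distribution.

\begin{cor}\label{cor:gauss}
In Theorem~\ref{thm:upper}, suppose that $\eta_t\mid\F_t\sim\cN(0,\sigma^2I)$ with $\sigma$ known, and let $\omega=3\cdot10^5/(pT)$. A randomized version $\At'$ of the estimator satisfies
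\[
(\At'-A_*)\Gsb^{1/2}=\sigma\sqrt\omega\,Z+\Delta .
\]
Here $Z$ has i.i.d.\ $\cN(0,1)$ entries, and each fixed row of $\Delta$ has norm at most $C\sigma\sqrt k\,\Lambda/(pT)$ with probability at least $1-3\delta$.
\end{cor}

This gives asymptotically exact confidence intervals, uniformly over these processes, whenever $\delta\to0$ and $k\Lambda^2=o(pT)$. The Gram matrix need not converge under any normalization.

\subsection{Lower Bounds}

Our lower bounds hold in the range
\begin{equation}\label{eq:range}
d\ge2,\qquad p\le3/20,\qquad\delta\le1/100,\qquad\Gbar=\kappa\Gsb\ \text{ with }\ \kappa\ge C_0d^3,
\end{equation}
where $C_0$ is a sufficiently large universal constant. Here $L=d\log(10\kappa/p)$.

\begin{thm}\label{thm:lower}
Assume~\eqref{eq:range} and $T\ge C_0k(d+\log(1/\delta))/p$. For every estimator $A^\sharp$ there is a process in $\cC$, with i.i.d.\ $\cN(0,\sigma^2I)$ noise, such that with probability at least $5\delta$,
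\[
\err(A^\sharp)\ge c\sigma\left(\sqrt{\frac{n_0+d_0+\log(1/\delta)}{pT}}+\frac1{\sqrt k}\sinh\Big(\frac{c\,kL}{pT}\Big)\right).
\]
\end{thm}

Since $\sinh x\ge x$, Theorem~\ref{thm:upper} is optimal up to a universal constant whenever both theorems apply. For one coefficient, constant $\delta$ and $\sigma=1$, the minimax error has three regimes:
\[
\begin{cases}
\Theta\big(1/\sqrt{pT}\big)&\text{if } L\le\sqrt{pT/k},\\[2pt]
\Theta\big(\sqrt k\,L/(pT)\big)&\text{if }\sqrt{pT/k}\le L\le c\,pT/k,\\[2pt]
\Omega\big(k^{-1/2}e^{ckL/(pT)}\big)&\text{if }L\ge c\,pT/k.
\end{cases}
\]
The last line shows that a requirement of the form $T\gtrsim kL/p$ cannot be removed from Theorem~\ref{thm:upper}. Letting $\kappa\to\infty$ shows that the minimax error under (a) and (b) alone is infinite.

The next result shows that the gap between~\eqref{eq:old} and Theorem~\ref{thm:upper} in the dependence on $L$ is due to the estimator.

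\begin{thm}\label{thm:ols}
Suppose $T\ge C_0k\Lambda/p$. For every process in $\cC$, with probability at least $1-3\delta$, we have $\err(\Als)\le C\sigma\sqrt{(n_0+\Lambda)/(pT)}$. Under~\eqref{eq:range}, there is a process in $\cC$ with i.i.d.\ $\cN(0,\sigma^2I)$ noise for which
\[
\Pr\Big[\err(\Als)\ge c\sigma\sqrt{L/(pT)}\Big]\ge1/2,
\]
even if $n_0=d_0=1$.
\end{thm}

Both lower bounds are proved in Appendix~\ref{app:lower}.

\subsection{An Adapted Inverse for Small-Ball Designs}

From now on we take $\Gsb=I$ and $\sigma=1$. The general case follows on replacing $X_t$ by $\Gsb^{-1/2}X_t$ and $Y_t$ by $Y_t/\sigma$, which leaves $L$ unchanged.

OLS weights the responses by the vectors $G^{-1}X_t$. These invert the design exactly, but they depend on the future and hence on the noise. The following theorem, which concerns only the covariates, provides weights that use no future information and invert the design almost exactly.

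\begin{thm}\label{thm:inverse}
Assume (b) with $\Gsb=I$, (c), and $T\ge6400\,k\Lambda/p$. There are vectors $W_t\in\R^d$, each a function of $X_1,\dots,X_t$, such that on every sample path
\[
\sum_tW_tW_t^\top\preceq\omega I,\qquad\omega=\frac{3\cdot10^5}{pT}.
\]
Moreover, with $D=I-\sum_tX_tW_t^\top$, we have with probability at least $1-2\delta$
\begin{equation}\label{eq:good}
c\,pT\,I\preceq G\preceq T\Gbar\qquad\text{and}\qquad DD^\top\preceq\frac{Ck\Lambda}{(pT)^2}\,G .
\end{equation}
\end{thm}

Our estimator is
\begin{equation}\label{eq:est}
\At=\Als+\sum_{t=1}^T(Y_t-\Als X_t)W_t^\top,\qquad\text{so that}\qquad \At-A_*=\sum_{t=1}^T\eta_tW_t^\top+(\Als-A_*)D .
\end{equation}
The matrix $D$ need not be small in operator norm. By~\eqref{eq:good}, however, it can be large only in directions where $G$ is large, and in those directions OLS is already accurate.

\subsection{Analysis Techniques}

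The weights are built in stages. A \emph{stage} consists of $N$ consecutive blocks $\cB_1,\dots,\cB_N$ of length $k$, and we count time from its beginning. Let $G_j$ be the Gram matrix of the covariates in $\cB_1,\dots,\cB_{j-1}$. For a parameter $\gamma\in(0,1]$, set
\[
\lambda=10^{-5}pkN,\qquad P_j=(\lambda I+\gamma G_j)^{-1}.
\]
Starting from $R_0=I$, define for $t\in\cB_j$
\begin{equation}\label{eq:update}
z_t=\frac{R_{t-1}^\top P_jX_t}{1+X_t^\top P_jX_t},\qquad R_t=R_{t-1}-X_tz_t^\top,\qquad\bar z_t=\Big(1-\frac jN\Big)z_t .
\end{equation}
Finally, let $U_j=\lambda P_jR_{(j-1)k}$ and $U=\frac1N\sum_{j=1}^NU_j$.

The matrix $R_t$ is the part of the identity not yet represented by the covariates, and~\eqref{eq:update} reduces it greedily in the metric $P_j$. This metric discounts directions in which large covariates have appeared. A block whose covariates are large in the current metric may make no progress, but it multiplies $\det P_j^{-1}$ by at least $1+\gamma$. There are about $L/\gamma$ such blocks at most, and we can afford to lose a small multiple of $pN$. So $\gamma$ can be as small as $L/(pN)$, up to a constant. The bias is proportional to $\sqrt\gamma$, and this factor turns $\sqrt{L/T}$ into $L/T$. The following proposition, proved in Appendix~\ref{app:stage}, makes this precise.

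\begin{prop}\label{prop:stage}
On every sample path, $\sum_t\bar z_t\bar z_t^\top\preceq I/(2\lambda)$ and
\[
I-\sum_tX_t\bar z_t^\top=U+B\qquad\text{with}\qquad BB^\top\preceq(\gamma/\lambda)\,G .
\]
If (b) holds with $\Gsb=I$, then
\[
\Pr\Big[\op U>\tfrac14\ \text{ and }\ \log\det\big(I+\tfrac\gamma\lambda G\big)\le\tfrac{\gamma pN}{200}\Big]\le5^de^{-pN/100}.
\]
\end{prop}

One stage therefore shrinks the Euclidean part of the defect by a factor of four. We chain stages of geometrically decreasing length, so that the first stage dominates both the variance and the bias.

\section{Theorem~\ref{thm:upper} as a corollary of Theorem~\ref{thm:inverse}}

We bound the two terms in~\eqref{eq:est}. Fix $Q\in\R^{n\times d}$. Since $W_t$ is $\F_t$-measurable, (a) shows that the partial products of $\exp(\langle QW_t,\eta_t\rangle-\frac12\|QW_t\|^2)$ form a supermartingale. As $\sum_t\|QW_t\|^2\le\omega\|Q\|_F^2$,
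\[
\E\exp\Big\langle Q,\sum_t\eta_tW_t^\top\Big\rangle\le e^{\omega\|Q\|_F^2/2}.
\]
Apply this to rank-one $Q$, and take a union bound over $1/4$-nets of the unit spheres in the ranges of $\Pi$ and $\Pi'$. With probability at least $1-\delta$,
\begin{equation}\label{eq:mart}
\Big\lVert\Pi\sum_t\eta_tW_t^\top\Pi'\Big\rVert_{\mathrm{op}}\le C\sqrt{\frac{n_0+d_0+\log(1/\delta)}{pT}} .
\end{equation}

For the second term we use the self-normalized inequality \cite[Theorem 1]{APS}. It states that for a fixed unit vector $a$ and a fixed $V\succ0$, with probability at least $1-\delta'$,
\[
\Big\|\sum_t\langle a,\eta_t\rangle X_t\Big\|^2_{(V+G)^{-1}}\le\log\det(I+V^{-1}G)+2\log(1/\delta').
\]
Take $V=pT\,I$ and $\delta'=5^{-n_0}\delta$, and let $a$ run over a $1/2$-net of the unit sphere in the range of $\Pi$. On the event~\eqref{eq:good}, we have $V+G\preceq CG$ and $\log\det(I+V^{-1}G)\le\log\det(2\Gbar/p)\le L$. Hence, with probability at least $1-3\delta$, both~\eqref{eq:good} and
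\begin{equation}\label{eq:pred}
\op{\Pi(\Als-A_*)G^{1/2}}\le C\sqrt{n_0+\Lambda}
\end{equation}
hold. Since $G\succeq c\,pT\,I$, this proves the upper bound in Theorem~\ref{thm:ols}. It also gives
\begin{equation}\label{eq:bias}
\op{\Pi(\Als-A_*)D}\le\frac{C\sqrt{k\Lambda(n_0+\Lambda)}}{pT}.
\end{equation}
Because $k\Lambda\le pT$, we have $\sqrt{k\Lambda(n_0+\Lambda)}\le\sqrt{pTn_0}+\sqrt{pT\log(1/\delta)}+\sqrt k\,L$. Adding~\eqref{eq:mart} proves Theorem~\ref{thm:upper}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $\Xi$ be an independent $n\times d$ standard Gaussian matrix, and set $\At'=\At+\Xi(\omega I-\sum_tW_tW_t^\top)^{1/2}$. Put $\Delta=(\Als-A_*)D$, whose rows are bounded by~\eqref{eq:bias} with $n_0=1$. After integrating out $\Xi$, the characteristic function of $\At'-A_*-\Delta$ at $Q$ is
\[
e^{-\omega\|Q\|_F^2/2}\;\E\prod_t\exp\big(i\langle QW_t,\eta_t\rangle+\tfrac12\|QW_t\|^2\big).
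\]
The partial products form a bounded martingale, so the expectation equals one.
\end{proof}

\section{Proof of Theorem~\ref{thm:inverse}}

Let $S\ge1$ be the largest integer with $4^S\le pT/(1600\,k\Lambda)$. Run $S$ consecutive stages with parameters
\[
N_s=\lfloor2^{-s}T/k\rfloor,\qquad\lambda_s=10^{-5}pkN_s,\qquad\gamma_s=4^{s-S},\qquad s=1,\dots,S .
\]
Their total length is at most $T$. Since $N_s\ge2^{-s-1}T/k$,
\begin{equation}\label{eq:params}
pN_s\ge800\cdot2^{2S-s}\Lambda,\qquad\frac1{\lambda_s}\le\frac{2^{s+1}10^5}{pT}.
\end{equation}
Let $U^{(s)}$ and $B^{(s)}$ be the matrices of Proposition~\ref{prop:stage} for stage $s$. Set $M_0=I$. Put $M_s=U^{(s)}M_{s-1}$ if $\op{U^{(s)}}\le1/4$, and $M_s=0$ otherwise. Define $W_t=M_{s-1}^\top\bar z_t$ for $t$ in stage $s$, and $W_t=0$ after the last stage. Then $W_t$ depends only on $X_1,\dots,X_t$. Since $\op{M_s}\le4^{-s}$ on every path,
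\[
\sum_tW_tW_t^\top\preceq\sum_{s=1}^S\frac{16^{1-s}}{2\lambda_s}\,I\preceq\frac{16}7\cdot\frac{10^5}{pT}\,I\preceq\omega I .
\]

Next we check that every stage contracts. Suppose $G\preceq T\Gbar$. Using~\eqref{eq:params}, $\gamma_s\le1$ and $d\log10\le L$,
\[
\log\det\Big(I+\frac{\gamma_s}{\lambda_s}G\Big)\le L+d\log(2^{s+1}10^5)\le2^{s+2}\Lambda\le\frac{\gamma_spN_s}{200}.
\]
By Proposition~\ref{prop:stage}, the probability that $G\preceq T\Gbar$ and some $\op{U^{(s)}}$ exceeds $1/4$ is at most $S\,5^d\exp(-8\cdot2^S\Lambda)\le e^{-\Lambda}\le\delta$. So with probability at least $1-2\delta$, we have $G\preceq T\Gbar$ and $M_s=U^{(s)}M_{s-1}$ for all $s$. We work on this event.

Stage $s$ contributes $M_{s-1}-M_s-B^{(s)}M_{s-1}$ to $\sum_tX_tW_t^\top$. Summing over $s$ gives
\[
D=M_S+\sum_{s=1}^SB^{(s)}M_{s-1}.
\]
By~\eqref{eq:params}, $\sqrt{\gamma_s/\lambda_s}\le C\,2^{3s/2-S}/\sqrt{pT}$. Hence for every $x\in\R^d$,
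\begin{equation}\label{eq:defect}
\|D^\top x\|\le4^{-S}\|x\|+\sum_{s=1}^S4^{1-s}\sqrt{\frac{\gamma_s}{\lambda_s}}\,\|x\|_G\le4^{-S}\|x\|+\frac{C\,2^{-S}}{\sqrt{pT}}\|x\|_G .
\end{equation}
On the other hand, $x=D^\top x+\sum_tW_t\langle X_t,x\rangle$, and the last sum has norm at most $\sqrt\omega\|x\|_G$. Together with~\eqref{eq:defect}, this gives $\frac34\|x\|\le C\|x\|_G/\sqrt{pT}$, that is, $G\succeq c\,pT\,I$. Substituting back into~\eqref{eq:defect} yields $\|D^\top x\|\le C2^{-S}\|x\|_G/\sqrt{pT}$. The maximality of $S$ gives $2^{-S}\le80\sqrt{k\Lambda/(pT)}$, which proves~\eqref{eq:good}.\qed

\section{Discussion and future work}

Under the martingale small-ball condition, the size of the covariates costs $L/T$ for the best estimator and $\sqrt{L/T}$ for least squares. Several questions remain.
\begin{itemize}
\item Unlike OLS, our estimator uses the parameters of the class, and we have not optimized its large constants. A tuning-free version that is also efficient for stationary designs would be valuable.
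\item Our lower bounds concern the class $\cC$, and make no claim about autonomous linear systems. In the construction for Theorem~\ref{thm:lower}, the feedback law depends on the unknown parameter, as the model allows. Does the term $L/T$ disappear when the feedback law is known?
\item The lower bounds take $\Gbar=\kappa\Gsb$ with $\kappa\gtrsim d^3$. We have not determined the rate for better conditioned designs, or for general pairs $(\Gsb,\Gbar)$.
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:stage}}\label{app:stage}

Fix a unit vector $v$. Write $r_t=R_tv$, $w_t=\langle z_t,v\rangle$ and $u_j=U_jv$. For $t\in\cB_j$, write $h_t=X_t^\top P_jX_t$.

\subsection{Pathwise bounds}
For $t\in\cB_j$, the update~\eqref{eq:update} gives $r_{t-1}=r_t+w_tX_t$ and $X_t^\top P_jr_t=w_t$. Therefore
\[
\|r_{t-1}\|_{P_j}^2=\|r_t\|_{P_j}^2+(2+h_t)w_t^2 .
\]
Since $P_{j+1}\preceq P_j$ and $\|r_0\|_{P_1}^2=1/\lambda$, telescoping gives $2\sum_tw_t^2\le1/\lambda$ and $\|r_{(j-1)k}\|^2_{P_j}\le1/\lambda$. Equivalently,
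\begin{equation}\label{eq:energy}
\sum_tw_t^2\le\frac1{2\lambda},\qquad\|u_j\|^2+\frac\gamma\lambda\|u_j\|_{G_j}^2\le1 .
\end{equation}
As $v$ is arbitrary, the first inequality gives $\sum_t\bar z_t\bar z_t^\top\preceq I/(2\lambda)$. Next, $R_{(j-1)k}=U_j+(\gamma/\lambda)G_jU_j$, so
\[
I-\sum_tX_t\bar z_t^\top=\frac1N\sum_{j=1}^NR_{(j-1)k}=U+B,\qquad B=\frac\gamma{\lambda N}\sum_{j=1}^NG_jU_j .
\]
By Cauchy--Schwarz, \eqref{eq:energy} and $G_j\preceq G$, we have $|x^\top Bv|\le\sqrt{\gamma/\lambda}\,\|x\|_G$ for every $x$. This is the bound on $BB^\top$.

\subsection{Calm blocks}
Call block $j$ \emph{calm} if $\tau_j:=\sum_{t\in\cB_j}h_t\le1$. For a block that is not calm,
\[
\det P_{j+1}^{-1}/\det P_j^{-1}\ge1+\gamma\tau_j\ge1+\gamma\ge e^{\gamma/2}.
\]
So on the event $\mathcal E=\{\log\det(I+\frac\gamma\lambda G)\le\gamma pN/200\}$, at most $pN/100$ blocks fail to be calm.

For $t\in\cB_j$, we have
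\[
\lambda^{-1}\langle u_j,X_t\rangle=X_t^\top P_jr_{(j-1)k}=w_t+\sum_{t'\in\cB_j,\,t'\le t}(X_t^\top P_jX_{t'})\,w_{t'} .
\]
The last sum is at most $\sqrt{h_t\tau_j}\,(\sum_{t'\in\cB_j}w_{t'}^2)^{1/2}$ in absolute value. The triangle inequality in $\R^k$ then gives $\sum_{t\in\cB_j}\langle u_j,X_t\rangle^2\le\lambda^2(1+\tau_j)^2\sum_{t\in\cB_j}w_t^2$. By~\eqref{eq:energy},
\begin{equation}\label{eq:calm}
\sum_{j\text{ calm}}\ \sum_{t\in\cB_j}\langle u_j,X_t\rangle^2\le2\lambda .
\end{equation}

\subsection{Using the small-ball condition}
Condition (b) extends to directions that are measurable at the start of a block. To see this, take a regular conditional law of the block. Almost surely, (b) holds under this law for all rational $w$. The map $w\mapsto\Pr[|\langle w,X\rangle|\ge\|w\|]$ is upper semicontinuous for any law of $X$, so (b) then holds for all $w$ at once.

Define
\[
\chi_j=\mathbf 1\{\|u_j\|>1/16\},\qquad f_j=\tfrac1k\,\#\{t\in\cB_j:|\langle u_j,X_t\rangle|\ge\|u_j\|\}.
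\]
The vector $u_j$ is $\F_{(j-1)k}$-measurable, so $\E[f_j\mid\F_{(j-1)k}]\ge p$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we get $\E[e^{\chi_j(p/2-f_j)}\mid\F_{(j-1)k}]\le1$. By the tower rule and Markov's inequality, with probability at least $1-e^{-pN/100}$,
\[
\frac p2\sum_j\chi_j\le\sum_j\chi_jf_j+\frac{pN}{100}.
\]
Now $k\chi_jf_j\le256\sum_{t\in\cB_j}\langle u_j,X_t\rangle^2$. By~\eqref{eq:calm}, the calm blocks contribute at most $512\lambda/k\le pN/100$ to $\sum_j\chi_jf_j$. On $\mathcal E$, the other blocks contribute at most $pN/100$. Hence $\sum_j\chi_j\le6N/100\le N/16$. Since $\|u_j\|\le1$ by~\eqref{eq:energy}, it follows that $\|Uv\|\le1/16+1/16=1/8$.

Finally, $\op U\le2\max_v\|Uv\|$, where $v$ ranges over a $1/2$-net of the sphere with at most $5^d$ points. A union bound completes the proof.\qed

\section{Lower Bounds}\label{app:lower}

We take $\Gsb=I$, $\Gbar=\kappa I$ and $\sigma=1$. The class is invariant under rotations of the covariates and of the responses. We may therefore assume that $\Pi$ and $\Pi'$ select an $n_0\times d_0$ submatrix containing the entry $(1,d)$. In each construction, $\F_t$ is generated by the noise before time $t$ and by the covariates and coin flips up to time $t$.

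We use three elementary facts. If $x\sim\cN(\mu,I)$, then $\Pr[|\langle w,x\rangle|\ge\|w\|]\ge3/10$ for all $\mu$ and $w$. Condition (b) with block length $1$ implies (b) with every block length. Lastly, $\Pr[\chi^2_r>5r]\le e^{-r}$.

\subsection{Two indistinguishable experiments}

The following regression has covariates $(a_t,b_t)$ and coefficients $(\phi,s\alpha)$. Fresh noise $\xi_t$ enters $b_t$ at every step, yet the data carry no information about the sign $s$.

\begin{lem}\label{lem:hide}
Let $\varrho>1$, $v>0$ and $s\in\{-1,1\}$. Set $\alpha=\varrho^{1/2}-\varrho^{-1/2}$ and $a_t=\varrho^{t-1}\sqrt{\varrho(\varrho-1)/v}$. Let $\phi\sim\cN(0,v)$ and $\xi_t,\varepsilon_t\sim\cN(0,1)$ be independent. Put $b_0=0$ and, for $1\le t\le m$,
\begin{align}
g_t&=a_t\phi+s\alpha\varrho\,b_{t-1}-(\varrho-1)\textstyle\sum_{u<t}y_u,\qquad b_t=\varrho\,b_{t-1}-s\varrho^{-1/2}g_t+\xi_t,\label{eq:rule}\\
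y_t&=a_t\phi+s\alpha\,b_t+\varepsilon_t.\notag
\end{align}
Then the law of $(b_t,y_t)_{t\le m}$ does not depend on $s$, and $\E\sum_{t\le m}b_t^2\le\varrho^{2m}/\alpha^2$.
\end{lem}

\begin{proof}
Let $\beta_t=b_t-\varrho b_{t-1}$ and $\nu_t=y_t-(\varrho-1)\sum_{u<t}y_u$. These determine $(b_t,y_t)_{t\le m}$ through a map that does not involve $s$. Substitution gives
\[
\beta_t=\xi_t-s\varrho^{-1/2}g_t,\qquad\nu_t=\varrho^{-1}g_t+s\alpha\xi_t+\varepsilon_t,\qquad g_{t+1}=\nu_t-\varrho\,\varepsilon_t .
\]
Suppose that $g_t\sim\cN(0,\varrho(\varrho-1))$ is independent of $(\beta_u,\nu_u)_{u<t}$, as holds for $t=1$. Then $(\beta_t,\nu_t,g_{t+1})$ is centered Gaussian and independent of $(\beta_u,\nu_u)_{u<t}$. Using $\alpha=(\varrho-1)/\sqrt\varrho$, we find
\[
\mathrm{Var}\,\beta_t=\mathrm{Var}\,\nu_t=\varrho,\qquad\mathrm{Cov}(\beta_t,\nu_t)=s\alpha-s\varrho^{-1/2}(\varrho-1)=0 .
\]
Since $\mathrm{Cov}(\nu_t,\varepsilon_t)=1$ and $\mathrm{Cov}(\beta_t,\varepsilon_t)=0$, the variable $g_{t+1}$ is uncorrelated with $(\beta_t,\nu_t)$ and has variance $\varrho(\varrho-1)$. By induction, the pairs $(\beta_t,\nu_t)$ are i.i.d.\ $\cN(0,\varrho I_2)$ for either sign. Finally,
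\[
\E\sum_{t\le m}b_t^2=\varrho\sum_{t\le m}\frac{\varrho^{2t}-1}{\varrho^2-1}\le\frac{\varrho^{2m+3}}{(\varrho^2-1)^2}\le\frac{\varrho^{2m}}{\alpha^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to obtain each of the two terms separately. Let $q=20p/3\le1$.

\paragraph{The first term.} Let the $X_t$ be i.i.d.\ and independent of the noise, drawn from $\cN(0,I)$ with probability $q$ and equal to zero otherwise. Then (b) holds. So does (c), because $\tr G\le5Td$ with probability at least $1-e^{-T}$. The KL divergence between the laws under $A$ and $A'$ is $qT\|A-A'\|_F^2/2$.

Take two matrices that differ only in the entry $(1,d)$ and have divergence $\log(1/(20\delta))\ge\frac13\log(1/\delta)$. By the Bretagnolle--Huber inequality, any test errs with probability at least $\frac14e^{-\mathrm{KL}}=5\delta$ under one of them. This gives the bound $c\sqrt{\log(1/\delta)/(pT)}$, which suffices if $r=\max(n_0,d_0)<4$. If $r\ge4$, take $2^r$ points of the unit ball of $\R^r$ that are $1/2$-separated. Scale them by $\sqrt{r\log2/(2qT)}$ and place them in one row or column of the submatrix. Each has divergence at most $(r\log2)/4$ from $A=0$. Fano's inequality gives error at least $c\sqrt{r/(pT)}$ with probability at least $1/2$.

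\paragraph{The second term: parameters.} Let $k'=\lceil k/2\rceil$ and $J=\lceil T/k'\rceil$. Let $N=(d-1)m$ be the smallest multiple of $d-1$ that is at least $20qJ$. The assumption on $T$ gives $N\asymp pT/k$ and $e^{-N}\le\delta/4$. Define $\varrho$ and $v$ by
\[
\varrho^{2m}=(\kappa/p)^{1/3},\qquad v=\frac1{100Nd},\qquad\text{so that}\qquad\alpha=2\sinh\frac{\log(\kappa/p)}{12m}\ge2\sinh\frac{c\,kL}{pT}.
\]
We will prove the lower bound $\alpha/\sqrt k$. We may assume $\alpha^2\ge\log(1/\delta)/N$, since otherwise $\alpha/\sqrt k$ is at most a constant multiple of the first term.

\paragraph{The base process.} For $\phi\in\R^{d-1}$ and a sign $s$, let $\theta=(\phi,s\alpha)$. Generate $N$ samples in $d-1$ epochs of length $m$. At step $t$ of epoch $i$, the covariate and response are
\[
x=a_te_i+b_te_d+(\zeta,0),\qquad y=\langle\theta,x\rangle+\varepsilon=a_t\phi_i+s\alpha b_t+\langle\phi,\zeta\rangle+\varepsilon .
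\]
Here $\zeta\sim\cN(0,I_{d-1})$ and $\varepsilon\sim\cN(0,1)$ are fresh. The value $b_t$ follows~\eqref{eq:rule}, with $\phi_i$ in place of $\phi$ and with the responses of the current epoch. For fixed $\theta$, each covariate is Gaussian with identity covariance given the past.

The \emph{ideal} process is defined in the same way, with the term $\langle\phi,\zeta\rangle$ deleted from the responses. Draw $\phi\sim\cN(0,vI)$ and $s$ uniformly. By Lemma~\ref{lem:hide}, the ideal data are independent of $s$. The two processes use the same rule for the covariates. By the chain rule, the divergence between their joint laws of $(\phi,s,\text{data})$ is $N\,\E\|\phi\|^2/2\le1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$. So any randomized estimator $\theta^\sharp$ based on the real data has
\begin{equation}\label{eq:bayes}
\Pr\big[|\theta^\sharp_d-s\alpha|\ge\alpha\big]\ge\tfrac12-\tfrac1{20}.
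\end{equation}

Let $b\in\R^N$ collect the last coordinates of the covariates. Call $(\phi,s)$ \emph{typical} if $\|\phi\|\le1$ and $\E_{\mathrm{ideal}}[\|b\|^2\mid\phi,s]\le20d\varrho^{2m}/\alpha^2$. By Lemma~\ref{lem:hide} and Markov's inequality, this has prior probability at least $9/10$.

Fix a typical pair. The real $b$ is the same affine function of the Gaussian variables $(\xi,\varepsilon+\langle\phi,\zeta\rangle)$ as the ideal $b$ is of $(\xi,\varepsilon)$. It is therefore Gaussian, with second moment at most twice the ideal one. By Gaussian concentration, with probability at least $1-\delta/4$,
\[
\|b\|^2\le Cd\log(1/\delta)\,\varrho^{2m}/\alpha^2\le CdN\varrho^{2m}.
\]
Also $\sum_{t\le m}a_t^2\le\varrho^{2m}/v$, and $\sum\|\zeta\|^2\le5Nd$ with probability at least $1-\delta/4$. Hence, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:trace}
\sum_{j\le N}\|x_j\|^2\le CNd^2(\kappa/p)^{1/3}.
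\end{equation}

\paragraph{Embedding in $\cC$.} Divide time into $J$ slots of length $k'$. We let the estimator see all of the last slot, which can only help it. At its first time step, each slot is declared active with probability $q$, independently of the past. In inactive slots $X_t=0$. Throughout the $j$th active slot $X_t=x_j$, where $x_j$ is a fresh $\cN(0,I)$ vector if $j>N$. Take $A_*=e_1\theta^\top/\sqrt{k'}$ and i.i.d.\ $\cN(0,I)$ noise. The base response $y_j$ is the sum of the first coordinates of $Y_t$ over the slot, divided by $\sqrt{k'}$. Given $x_j$ and the past, it has the required law $\cN(\langle\theta,x_j\rangle,1)$.

Among any $k$ consecutive times, at least $k-k'+1\ge k/2$ lie in slots that begin within those times. At each of them the conditional small-ball probability is at least $3q/10=2p$. Thus (b) holds. The probability that more than $N$ slots are active is at most $(eqJ/N)^N\le e^{-N}$. Outside this event, \eqref{eq:trace} gives $\tr G\le CpTd^2(\kappa/p)^{1/3}\le T\kappa$, because $\kappa\ge C_0d^3$. So every typical pair defines a process in $\cC$.

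When at most $N$ slots are active, the observations are a function of the base data and of independent variables whose law does not involve $\theta$. These variables are the coins, the deviations of the first response coordinate from its slot averages, and the responses that are pure noise. Apply~\eqref{eq:bayes} to $\theta_d^\sharp=\sqrt{k'}A^\sharp_{1d}$, and discard the atypical pairs. For some typical pair,
\[
\Pr\big[|A^\sharp_{1d}-(A_*)_{1d}|\ge\alpha/\sqrt{k'}\big]\ge\tfrac12-\tfrac1{20}-\tfrac1{10}-e^{-N}\ge\tfrac13\ge5\delta .
\]
Since $k'\le k$, this completes the proof.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:ols}}

Take $A_*=0$. Each time is active independently with probability $q=10p/3$, and $X_t=0$ at inactive times. Set
\[
m=\lfloor\tfrac12\log_4(\kappa/p)\rfloor,\qquad\ell=(d-1)m,\qquad\mu=\sqrt{qT/\ell},
\]
so that $cL\le\ell\le L\le qT/2$. Group the first $\ell$ active times into $d-1$ epochs of length $m$. Let $\varepsilon_{i,t}$ be the first coordinate of the noise at step $t$ of epoch $i$. At that step use the covariate
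\[
\mu2^t\big(\sqrt d\,e_i-\psi_{i,t}e_d\big)+\zeta,\qquad \psi_{i,t}=\sum_{u=1}^{t-1}2^{-u}\sign(\varepsilon_{i,u}),
\]
where $\zeta\sim\cN(0,I_d)$ is fresh. At later active times use $\zeta$ alone. Condition (b) holds with block length $1$. Since $|\psi_{i,t}|\le1$, with probability at least $1-e^{-T}$ we have $\tr G\le CqTd\,4^m+10Td\le T\kappa$. Thus (c) holds too.

With probability at least $9/10$, the number $N$ of active times lies in $[qT/2,2qT]$. Condition on such a set of active times. Let $\mathbf X$ and $\mathbf Z$ be the $N\times d$ matrices of the active covariates and of the $\zeta$'s, and let $\varepsilon\in\R^N$ collect the corresponding first noise coordinates. Put $g=e_d+d^{-1/2}\sum_{i<d}\psi_{i,m+1}e_i$, so that $\|g\|^2\le2$. Then
\[
f:=\mathbf Xg=w+\mathbf Zg,\qquad w_{i,t}=\mu\sum_{u=t}^m2^{t-u}\sign(\varepsilon_{i,u}),
\]
with $w$ equal to zero outside the epochs. Let $H$ be the orthogonal projection onto the span of the first $d-1$ columns of $\mathbf X$. The vector $f$ differs from the last column by an element of this span, and $\mathbf X$ has full column rank almost surely. Hence
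\[
\Als_{1d}=\frac{\langle f,\varepsilon\rangle-\langle f,H\varepsilon\rangle}{\|(I-H)f\|^2}.
\]

We bound each term. First, $\|w\|^2\le4\mu^2\ell=4qT$. The quantity $w_{i,t}-\mu\sign(\varepsilon_{i,t})$ is at most $\mu$ in absolute value and depends only on later noise. Its products with $\varepsilon_{i,t}$ are therefore centered and mutually orthogonal. It follows that $\langle w,\varepsilon\rangle$ has mean $\mu\ell\sqrt{2/\pi}$ and variance at most $4qT$. The matrices $\mathbf Z$ and $H$ are independent of $(\varepsilon,g)$, so
\[
\E\|\mathbf Zg\|^2\le2N,\qquad\E\langle\mathbf Zg,\varepsilon\rangle^2\le2N,\qquad\E\|H\varepsilon\|^2=d-1 .
\]
By the Markov and Chebyshev inequalities, with conditional probability at least $3/4$, we have $\|f\|^2\le CqT$ and
\[
\langle f,\varepsilon\rangle-\langle f,H\varepsilon\rangle\ge\sqrt{qT}\Big(\sqrt{2\ell/\pi}-C\sqrt d\Big)\ge\tfrac12\sqrt{qT\ell}.
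\]
The last step holds because $m$ is large when $C_0$ is. Thus $\Als_{1d}\ge c\sqrt{\ell/(qT)}\ge c\sqrt{L/(pT)}$ with probability at least $\frac9{10}\cdot\frac34>\frac12$.\qed

\end{document}
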